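# A Trichotomy for Operator Precedence Temporal Logic on Finite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal logic OPTL is interpreted on words whose structure is fixed by an operator precedence matrix, so it is really a family of logics, one for each matrix. It is known not to be first-order complete in general, and its authors conjectured that its linear until and since are redundant. In this paper we ask how its expressive power depends on the matrix, and we answer for finite words. We identify two patterns, *knots* and *coils*, both detectable in polynomial time. We prove that the linear operators are redundant exactly when the matrix has no knot, and that OPTL is first-order complete exactly when it has neither a knot nor a coil. The positive results hold at every position and for any set of propositions. The negative ones hold already for languages, given three propositions besides the structural labels. In particular, the conjecture fails on the matrix with which OPTL was introduced.

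## 1 Introduction

Since Kamp's theorem [7], first-order logic (FO) has been the usual yardstick for temporal logics. Marx obtained an FO-complete temporal logic for finite ordered trees [9]. Alur et al. built on his result to prove that NWTL is FO-complete on nested words [1], the usual model of procedure calls and returns.

Chiari, Mandrioli and Pradella carried this line of work to Floyd's operator precedence languages [6], which can also describe exceptions and arithmetic expressions. Their logic OPTL [2, 3] has the linear until and since of LTL, together with *summary* operators, which can skip subtrees, and *hierarchical* ones. In [2] they embedded NWTL into OPTL over one particular matrix and eliminated the hierarchical operators. They also conjectured that the linear operators can be eliminated [2, Section 3.2]; we know of no later work that settles this. Subsequently they introduced POTL, proved it FO-complete, and exhibited a property of programs with exceptions that OPTL cannot express [4].

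These results concern particular matrices. The matrix, however, is chosen by whoever models a system, and the same traces can often be structured in several ways. Here we ask *for which matrices* OPTL reaches FO, and for which it needs its linear operators. On finite words, and with three propositions available besides the structural labels, exactly three situations occur. We write OPTL⁻ for OPTL without linear and hierarchical operators.

| The matrix has | Expressive power | Example |
|---|---|---|
| no knot, no coil | OPTL⁻ = OPTL = FO | the nested-word matrix of [2] |
| a coil, no knot | OPTL⁻ = OPTL ⊊ FO | sums with parentheses |
| a knot | OPTL⁻ ⊊ OPTL ⊊ FO | the exception matrices of [2, 4] |

The underlying difficulty is that a summary path which enters a subtree may also leave it. Knots and coils describe the cases in which no formula can block the exits while leaving the way down open.

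After recalling operator precedence words (Section 2) and OPTL (Section 3), we state the classification in Section 4. Section 5 proves the equalities. As in [1, 4], FO-completeness comes from Marx's theorem, and the new task is to confine summary paths to a subtree. Section 6 proves the separations. Section 7 shows that, over the exception matrix of [2], OPTL misses an NWTL property even on traces without exceptions. Section 8 concludes.

## 2 Operator Precedence Words and Their Arcs

Let $\Sigma$ be a finite set of *structural labels* and $\#$ a delimiter. An *operator precedence matrix* (OPM) is a partial function $M:(\Sigma\cup\{\#\})^2\to\{\lessdot,\doteq,\gtrdot\}$. We put $\#\doteq\#$, and the other defined entries involving $\#$ have the form $\#\lessdot a$ or $a\gtrdot\#$. We assume neither that $M$ is total nor that $\doteq$ is acyclic.

A *chain* is a string $c_0s_0c_1\cdots c_\ell s_\ell c_{\ell+1}$, with $\ell\ge1$ and $c_1,\dots,c_\ell\in\Sigma$, such that
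$$c_0\lessdot c_1\doteq\cdots\doteq c_\ell\gtrdot c_{\ell+1}$$
and, for each $h$, either $s_h$ is empty or $c_hs_hc_{h+1}$ is a chain. The positions of $c_1,\dots,c_\ell$ form its *skeleton*.

Fix a finite set of propositions $AP\supseteq\Sigma$. A *word* has positions $0,\dots,n+1$, with $n\ge1$. The first and last carry $\#$. Each of the others carries one structural label and any further propositions. The whole string of labels must be a chain. We write $\chi(i,j)$ if the factor from $i$ to $j$ is a chain. Operator precedence parsing is deterministic and local, so a word has a unique decomposition into chains, and every factor that is a chain occurs in it [6, 8].

**Definition 2.1.** An *arc* is a pair $(i,j)$ with $j=i+1$ (a *leaf*) or $\chi(i,j)$ (an *inner* arc). Its *label* is the pair of structural labels at its ends. The positions strictly between $i$ and $j$ are *inside* it and form its *body*. If its skeleton is $k_1<\dots<k_\ell$, its *children* are $(i,k_1),(k_1,k_2),\dots,(k_\ell,j)$.

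The arcs form an ordered tree with root $(0,n+1)$. We call an arc *first* or *last* if it is a first or last child. These are exactly the arcs whose labels are in the relation $\lessdot$ or $\gtrdot$, respectively; we speak of $\lessdot$-labels and $\gtrdot$-labels. An *$X$-body* is the body of some arc labelled $X$. Replacing one $X$-body by another gives a word whose tree is otherwise unchanged.

Each position $x\in[1,n]$ lies in the skeleton of one arc $\mathrm{top}(x)$, between two children $(L(x),x)$ and $(x,R(x))$. Put $R(0)=n+1$ and $L(n+1)=0$. The non-first arcs are then exactly the arcs $(x,R(x))$, and the non-last arcs exactly the arcs $(L(x),x)$. We have $R(x)\ne x+1$ iff $x\lessdot x+1$, and in that case $(x,R(x))$ is the maximal chain starting at $x$.

Reversing words, transposing $M$ and exchanging $\lessdot$ with $\gtrdot$ swaps first with last and $L$ with $R$. Every definition and argument below thus has a *mirror image*.

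**Definition 2.2.** A *walk* is a sequence of steps $x\to R(x)$ or $x\to x+1$. It *dives* at $x$ if it steps to $x+1\neq R(x)$. The *route* from $x$ to $y\ge x$ consists of the positions of $[x,y]$ that are not inside any non-first arc contained in $[x,y]$. The *rim* of a non-first inner arc consists of the positions inside it that are not inside any non-first proper descendant.

Arcs do not cross, which gives the following facts.

1. A walk can get inside an arc $(i,j)$ only by diving at $i$, and can get out only by stepping to $j$.
2. Every walk from $x$ to $y$ contains the route, because it can miss a position only by jumping over it. The route is itself the walk that steps to $R(\cdot)$ whenever this does not overshoot $y$.
3. The rim of $(i,j)$ is the union of the skeletons on its leftmost branch, its own included. It is the sequence $i+1,R(i+1),\dots$, up to the last skeleton position $k$ of $(i,j)$. It lies on the route from $i+1$ to $j$, and on the route from $x$ to $y$ whenever $x\le i+1$ and $k\le y<j$.

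Our examples use the following matrices from [2], with **c**, **r**, **h**, **t**, **i** standing for call, return, handle, throw and internal action.

$$
M_{\mathbf{call}}:\ \begin{array}{c|cccc}&\mathbf c&\mathbf r&\mathbf h&\mathbf t\\\hline
\mathbf c&\lessdot&\doteq&\lessdot&\gtrdot\\
\mathbf r&\gtrdot&\gtrdot&\lessdot&\gtrdot\\
\mathbf h&\lessdot&\gtrdot&\lessdot&\lessdot\\
\mathbf t&\gtrdot&\gtrdot&\gtrdot&\gtrdot\end{array}
\qquad
M^{NW}:\ \begin{array}{c|ccc}&\mathbf c&\mathbf r&\mathbf i\\\hline
\mathbf c&\lessdot&\doteq&\lessdot\\
\mathbf r&\doteq&\gtrdot&\doteq\\
\mathbf i&\doteq&\gtrdot&\doteq\end{array}
$$

## 3 Operator Precedence Temporal Logic

### 3.1 Syntax and Semantics

OPTL formulas are built from propositions with Boolean connectives, the following operators, and their mirror images. The semantics at a position $x$ is that of [2].

- $\bigcirc\varphi$ and the *linear until* $\varphi\,\mathcal U\,\psi$ are as in LTL. Their mirror images are $\ominus$ and $\mathcal S$.
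- $\bigcirc_\chi\varphi$ holds if $x\lessdot x+1$ and $\varphi$ holds at $R(x)$.
- For a nonempty $\Pi\subseteq\{\lessdot,\doteq,\gtrdot\}$, the *summary until* $\varphi\,\mathcal U^\Pi\psi$ holds if the route from $x$ to some $\psi$-position has $\varphi$ at all its other positions, and each of its steps $z\to z+1$ joins positions whose relation is in $\Pi$.
- Let $k_1<\dots<k_m$ be the positions $k$ with $\chi(x,k)$ and $x\lessdot k$. The *hierarchical* formula $\varphi\,\mathcal U^\uparrow\psi$ (resp. $\varphi\,\mathcal S^\downarrow\psi$) holds if some $k_h$ satisfies $\psi$ and all earlier (resp. later) ones satisfy $\varphi$.

The *language* of a formula is the set of words satisfying it at position 1; position 0 would serve equally well. FO is first-order logic with $<$, $\chi$ and the propositions. Since $L$, $R$ and routes are FO-definable, OPTL $\subseteq$ FO.

### 3.2 Derived Operators

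Let $d=\bigcirc_\chi\top$. It says that $x\lessdot x+1$, so it can also be written with $\bigcirc$ and structural labels. The formula
$$\langle R\rangle\varphi=\bigcirc_\chi\varphi\vee(\neg d\wedge\bigcirc\varphi)$$
evaluates $\varphi$ at $R(x)$. Conversely, $\bigcirc_\chi\varphi\equiv d\wedge\langle R\rangle\varphi$. The operator $\mathcal U_R=\mathcal U^{\doteq\gtrdot}$ is the until along $x,R(x),R^2(x),\dots$. We write $\mathcal U^{\rm all}$ for the summary until with all three relations.

**Lemma 3.1.** *The following statement can be expressed from $\varphi,\psi,\eta$ with Boolean connectives, $\bigcirc$, $\ominus$, $\langle R\rangle$ and $\mathcal U^{\rm all}$: some walk from the current position ends at a $\psi$-position, has $\varphi$ at its other positions, and dives only at $\eta$-positions. So can every $\varphi\,\mathcal U^\Pi\psi$.*

*Proof.* By Fact 2, $\varphi\,\mathcal U^{\rm all}\psi$ is the case $\eta=\top$. A position $y$ with $y-1\lessdot y$ can be entered only by diving at $y-1$. So put $\gamma=\neg\ominus(d\wedge\neg\eta)$ and $\theta=(\varphi\wedge\gamma)\,\mathcal U^{\rm all}(\psi\wedge\gamma)$, and take $\psi\vee(\varphi\wedge(\bigcirc\theta\vee\langle R\rangle\theta))$.

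For $\mathcal U^\Pi$, let $\eta$ be $\top$ if $\lessdot\in\Pi$ and $\bot$ otherwise. Add to $\varphi$ the condition that $d$ holds or the relation with the next position is in $\Pi$. This is correct because a walk dives wherever the route with the same ends does. ∎

For a property $P$ of arcs, let $P^\to$ hold at $x$ if $x\le n$ and $(x,R(x))\in P$. Let $P^\leftarrow$ be its mirror image. We call $P$ *definable* if both are expressible in OPTL⁻. Definable properties are closed under Boolean operations. They include "the left (right) end satisfies $\varphi$" for every OPTL⁻ formula $\varphi$, and hence the labels and the sets First and Last.

Let $\mathrm{Up}(P,Q)$ hold of an arc if, going up from it, one reaches an arc in $Q$ after zero or more arcs in $P$. A *descent* is a sequence of arcs $e_0,\dots,e_m$, $m\ge0$, each a child of the previous one. It is *leftmost* if $e_1,\dots,e_m$ are first, and *rightmost* if they are last. Let $\mathrm{Down}(P,Q)$ hold of $e_0$ if some descent has $e_1,\dots,e_m\in P$ and $e_m\in Q$.

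**Lemma 3.2.** *Over any OPM, if $P$ and $Q$ are definable, then so are the following properties and their mirror images:*

1. *some later sibling is in $Q$, and the siblings in between are in $P$;*
2. *the parent is in $P$;*
3. $\mathrm{Up}(P,Q)$*;*
4. *some child is in $P$;*
5. *the arc is non-first and is in $\mathrm{Down}(P\cap\mathrm{First},Q)$.*

*Proof.* (1) The arc is not last, and its right end satisfies $(P\setminus\mathrm{Last})^\to\,\mathcal U_R\,Q^\to$.

(2) By (1) we can evaluate formulas at the left end of the first sibling and at the right end of the last one. These are the ends of the parent, and their labels tell whether it is first. If it is, test $P^\leftarrow$ at its right end. Otherwise test $P^\to$ at its left end. In particular we obtain a formula $[\mathrm{top}\in P]$, false at $0$ and $n+1$.

(3) Put $P'=\mathrm{Up}(P\cap\mathrm{Last},P\setminus\mathrm{Last})$ and $Q'=\mathrm{Up}(P\cap\mathrm{Last},Q)$. If $(x,R(x))$ is not last, then $\mathrm{top}(R(x))=\mathrm{top}(x)$. Otherwise $\mathrm{top}(R(x))$ is the parent, if any, of the nearest non-last arc at or above $\mathrm{top}(x)$. Hence
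$$[\mathrm{top}\in\mathrm{Up}(P,Q)]\equiv(\mathrm{Last}^\to\Rightarrow[\mathrm{top}\in P'])\ \mathcal U_R\ [\mathrm{top}\in Q'].$$
This tests whether the parent of $(L(x),x)$ and $(x,R(x))$ is in $\mathrm{Up}(P,Q)$. So $\mathrm{Up}(P,Q)$ is definable whenever $P'$ and $Q'$ are. This settles the case in which $P$ has no last arcs, where $P'=P$ and $Q'=Q$. The mirror argument settles the case in which $P$ has no first arcs, and that case covers $P'$ and $Q'$ in general.

(4) Let $\tau$ say that $(x,R(x))$ is the last child of a non-first arc. On a rim, $\tau$ holds only at the final position. So
$$\mathrm{Rim}(\psi)=d\wedge\bigcirc(\neg\tau\,\mathcal U_R\,\psi)$$
says that $\psi$ holds somewhere on the rim of $(x,R(x))$. With $\mathrm{Rim}(\tau\wedge\cdots)$ we reach the last child of a non-first arc, and by (1) its other children. Non-last arcs are symmetric.

(5) The arcs strictly below a non-first arc on its leftmost branch are the first arcs $(L(y),y)$ with $y$ on its rim. So either the arc is in $Q$, or its left end satisfies $\mathrm{Rim}(A^\leftarrow)$, where $A=\mathrm{First}\cap Q\cap\mathrm{Up}(P\cap\mathrm{First},\neg\mathrm{First})$. ∎

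The redundancy of the hierarchical operators, stated in [2], also follows. With $\eta=(\mathrm{First}\setminus\mathrm{Leaf})^\leftarrow$,
$$\varphi\,\mathcal U^\uparrow\psi\equiv d\wedge\bigcirc\big((\neg\tau\wedge(\eta\Rightarrow\varphi))\,\mathcal U_R\,(\eta\wedge\psi)\big),$$
$$\varphi\,\mathcal S^\downarrow\psi\equiv\mathrm{Rim}\big(\eta\wedge\psi\wedge((\neg\tau\wedge\langle R\rangle(\eta\Rightarrow\varphi))\,\mathcal U_R\,\tau)\big).$$

The one operation missing from Lemma 3.2 is the unrestricted $\mathrm{Down}(P,Q)$. This is where the matrix matters.

## 4 Knots and Coils

We call $X\to X_0\cdots X_\ell$ a *rule* of $X$ if, in some word, an arc labelled $X$ has children labelled $X_0,\dots,X_\ell$.

**Definition 4.1.** Let $C$ be a set of labels. A rule $X\to X_0\cdots X_\ell$ with $X\in C$ is *closed* in $C$ if

- $X_\ell\in C$, unless $X$ is a $\lessdot$-label, and
- $X_0\in C$, unless $X$ is a $\gtrdot$-label.

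The graph $G_C$ on $C$ has an edge from $X$ to $Y$ if $Y$ occurs on the right of a closed rule of $X$. The set $C$ is a *knot* if $G_C$ is strongly connected and $C$ contains both a $\lessdot$-label and a $\gtrdot$-label.

**Definition 4.2.** A *right coil* consists of an arc $e=(i,j)$ of some word and two proper descendants $e_1=(i_1,j_1)$ and $e_2=(i_2,j)$, all with the same $\gtrdot$-label, such that $j_1$ lies on the route from $i$ to $i_2$. A *left coil* is its mirror image, and a *coil* is either.

**Theorem 4.3 (Trichotomy).** *Let $M$ be an OPM, and consider finite words.*

1. *If $M$ has neither a knot nor a coil, then* OPTL⁻ = OPTL = FO.
2. *If $M$ has a coil but no knot, then* OPTL⁻ = OPTL ⊊ FO.
3. *If $M$ has a knot, then* OPTL⁻ ⊊ OPTL ⊊ FO.

*The equalities hold at all positions, for every $AP$, with FO formulas having one free variable. The strict inclusions hold for languages whenever $|AP\setminus\Sigma|\ge3$. The applicable case can be determined in time polynomial in $|\Sigma|$.*

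*Proof.* The three cases follow from Theorems 5.3, 5.4, 6.1 and 6.2. We give the algorithm here.

If the label $(a,b)$ occurs in some word, its rules correspond to the sequences $a\lessdot c_1\doteq\dots\doteq c_\ell\gtrdot b$. Whether it has a rule with prescribed first and last symbols and one further prescribed symbol is therefore a reachability question in the graph of $\doteq$. So the labels that occur, and each $G_C$, can be computed in polynomial time.

- *Knots.* A knot contained in $C$ lies in one strongly connected component of $G_C$. Start with all occurring labels. If $G_C$ is strongly connected, test whether $C$ has both kinds of label. Otherwise recurse on its components. This is the familiar refinement used for fairness conditions [5].
- *Coils.* Write $Y\Rightarrow_lZ$ (resp. $Y\Rightarrow_rZ$) if $Z$ is the first (resp. last) symbol of a rule of $Y$. Apart from $i$, the route in Definition 4.2 is the union of the rims of the arcs from $e$ down to the parent of $e_2$. So a right coil exists iff there are a $\gtrdot$-label $X$, a rule $Y\to Y_0\cdots Y_\ell$ and a label $W$ such that:
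  - $X\Rightarrow_r^*Y$, $Y_\ell\Rightarrow_r^*X$ and $W\Rightarrow_r^*X$;
  - $W$ is a non-last symbol of that rule, or of a rule of some $V$ with $Y_0\Rightarrow_l^*V$.

  Left coils are symmetric. ∎

For example, $M_{\mathbf{call}}$ has the knot $\{\mathbf{cc},\mathbf{cr},\mathbf{rr},\mathbf{hr}\}$, with the closed rules
$$\mathbf{cc}\to\mathbf{cc}\ \mathbf{cr}\ \mathbf{rc},\qquad\mathbf{cr}\to\mathbf{cc}\ \mathbf{cr}\ \mathbf{rr},\qquad\mathbf{rr}\to\mathbf{rh}\ \mathbf{hr},\qquad\mathbf{hr}\to\mathbf{hc}\ \mathbf{cr}\ \mathbf{rr}.$$
The variant in [4], where a handler is equal in precedence to an exception $\mathbf e$, has the knot $\{\mathbf{cc},\mathbf{ch},\mathbf{hc},\mathbf{hh},\mathbf{ce},\mathbf{he}\}$.

In $M^{NW}$, the only $\lessdot$-label with a rule is $\#\mathbf r$, and the only $\gtrdot$-label with a rule is $\mathbf c\#$. No label containing $\#$ can occur in a knot or a coil, so $M^{NW}$ falls in case 1.

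For sums with parentheses, let $+$ and "(" yield precedence to $\mathsf n$ and "(". Let $\mathsf n$, $+$ and ")" take precedence over $+$ and ")". Finally, let "(" yield to $+$ and be equal in precedence to ")". A knot would contain a $\Rightarrow_r$-cycle of labels without $\#$, and there is none. In the word $(\mathsf n+(\mathsf n+\mathsf n)+\mathsf n)$, the arcs $e=(1,9)$, $e_1=(4,6)$ and $e_2=(1,3)$ form a left coil. This matrix falls in case 2.

## 5 Confining Summary Paths

For a class $\mathcal K$ of descents, let $\mathrm{Down}_{\mathcal K}(P,Q)$ be defined like $\mathrm{Down}(P,Q)$, using only descents in $\mathcal K$. We call $\mathcal K$ *tame* if, for all definable $P$ and $Q$, some definable $S$ satisfies
$$\mathrm{Down}_{\mathcal K}(P,Q)\subseteq S\subseteq\mathrm{Down}(P,Q).$$
Subclasses and finite unions of tame classes are tame. So is the concatenation of two tame classes: use the set $S$ of the second as the target $Q$ of the first.

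By Lemma 3.2, the *elementary* descents form a tame class. These are the descents with at most one step, the leftmost descents from non-first arcs, and the rightmost descents from non-last arcs.

**Lemma 5.1 (Barriers).** *Let $\beta$ be an OPTL⁻ formula. The descents $e_0,\dots,e_m$ with $e_0=(i,j)$ non-first that satisfy the following conditions form a tame class:*

*(i) $\beta$ holds at $j$ or somewhere on the rim of $e_0$;*

*(ii) $\beta$ fails on the route from $i$ to the left end of $e_m$, except possibly at $i$.*

*Proof.* From its last non-first arc on, such a descent is elementary and keeps the same left end. So we may assume that $m\ge1$ and that $e_m$ is non-first.

Let $P_*$ consist of the non-first arcs of $P$ whose parent is in $\mathrm{Up}(P\cap\mathrm{First},\neg\mathrm{First})$. For a descent between two non-first arcs, all of $e_1,\dots,e_m$ are in $P$ iff the non-first ones among them are in $P_*$.

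Let $S$ consist of the non-first inner arcs $(i,j)$ that satisfy (i) and admit a walk from $i+1$ that avoids $\beta$, dives only where $P_*^\to$ holds, and ends where $(P_*\cap Q)^\to$ holds. It is definable by Lemma 3.1.

Given a witnessing descent in our class, take the route from $i+1$ to the left end of $e_m$. It dives only at left ends of non-first arcs among $e_1,\dots,e_{m-1}$, and it avoids $\beta$ by (ii). So $e_0\in S$.

Conversely, take a walk witnessing $(i,j)\in S$. By (i) and Facts 1–3, it ends at a position $y$ inside $(i,j)$. By Fact 1, it dives at the left end of every non-first arc strictly between $(i,j)$ and its descendant $(y,R(y))$. These arcs are thus in $P_*$, and $(i,j)\in\mathrm{Down}(P,Q)$. ∎

An arc $e_h$ of a descent is *straight* if $h<m$ and $e_h,e_{h+1}$ are both first or both last. A descent is *turning* if $e_0$ is not straight.

**Lemma 5.2.** *If $M$ has no knot, the turning descents form a tame class.*

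*Proof.* We prove by induction on $|C|$ that the turning descents with all labels in $C$ form a tame class. The case $C=\emptyset$ is trivial. Call a step *closed* if the rule at its upper arc is closed in $C$. Cutting just before the first step that is not closed leaves two classes to treat.

**The first step is not closed.** By symmetry, $e_0=(i,j)$ is non-first and its last child has a label $Z\notin C$. For each such $Z$, let $\beta$ say that $\tau$ holds and that $(x,R(x))$ is labelled $Z$. Condition (i) holds at the last position of the rim.

For (ii), let $y$ be the left end of $e_m$. Suppose that some $x>i$ on the route from $i$ to $y$ satisfies $\beta$. If $R(x)>y$, then $(x,R(x))$ belongs to the descent, contradicting $Z\notin C$. If $R(x)\le y$, then the parent of $(x,R(x))$ is a non-first arc contained in $[i,y]$ with $x$ inside it. This contradicts the definition of the route. So Lemma 5.1 applies.

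**The descent is turning and all its steps are closed.** Its labels follow edges of $G_C$. Suppose first that $G_C$ is strongly connected. As $C$ is not a knot, we may assume by symmetry that it has no $\lessdot$-label. Then only $\gtrdot$-labels have closed rules, so $e_0,\dots,e_{m-1}$ are last. Since the descent is turning, $m\le1$.

Otherwise the components of $G_C$ are smaller than $C$. Cut the descent at all its non-straight arcs. Each piece is elementary, and fewer than $|C|$ pieces contain a change of component. The stretches before, between and after those pieces are turning descents within single components. They are tame by induction, and we have concatenated boundedly many tame classes. ∎

**Theorem 5.3 (OPTL⁻ = OPTL).** *If $M$ has no knot, every OPTL formula is equivalent, at all positions of finite words, to an OPTL⁻ formula.*

*Proof.* By induction and symmetry, it suffices to express $\varphi\,\mathcal U\,\psi$ for $\varphi,\psi$ in OPTL⁻. Let $T$ be the set of leaves whose right end satisfies $\psi\vee\neg\varphi$, and let $H=\mathrm{Down}(\top,T)$. By Lemma 5.2, some definable $S\subseteq H$ contains every arc that has a turning descent to $T$.

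Let $\mathcal K$ be the class of descents from a non-first arc to its leftmost leaf in $T$. We claim that $\mathcal K$ is tame. A member that is not turning consists of a rightmost descent $e_0,\dots,e_m$ from a last arc $e_0=(i,j)$, followed by a turning descent. Apply Lemma 5.1 to the first part, with $\beta=S^\leftarrow$.

- The non-last arc $(L(j),j)$ has $e_0$ on its rightmost branch, so it has a turning descent to $T$. Hence $\beta$ holds at $j$.
- If $y>i$ is at most the left end of $e_m$, then $(L(y),y)$ lies within $e_0$ and to the left of $e_m$. It has no leaf in $T$, so $\beta$ fails at $y$.

This proves the claim. Every non-first arc of $H$ has a descent in $\mathcal K$, so $H\setminus\mathrm{First}$ is definable. The mirror argument, with the same $T$, gives $H\setminus\mathrm{Last}$. Thus $H$ is definable.

Let $P$ consist of the arcs with no earlier sibling in $H$, and $Q$ of the leaves whose right end satisfies $\psi$. Every descent from a non-first arc that witnesses $\mathrm{Down}(P,Q)$ is in $\mathcal K$. So $A=\mathrm{Down}(P,Q)\setminus\mathrm{First}$ is definable. The arcs $(x,R(x)),(R(x),R^2(x)),\dots$ partition the leaves after $x$, whence
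$$\varphi\,\mathcal U\,\psi\equiv\psi\vee\big(\varphi\wedge((\neg H^\to)\,\mathcal U_R\,A^\to)\big).\qquad∎$$

We now use Marx's theorem [9]. It concerns finite ordered trees whose nodes carry sets of propositions, with the descendant and later-sibling relations. It states that every FO formula with one free variable is equivalent to a formula built from propositions, Boolean connectives, and the four strict untils along the child, parent, next-sibling and previous-sibling relations.

**Theorem 5.4 (OPTL⁻ = FO).** *If $M$ has neither a knot nor a coil, every FO formula with one free variable is equivalent on finite words to an OPTL⁻ formula.*

*Proof.* Fix a $\gtrdot$-label $X$, and let $\beta$ say that some arc labelled $X$ ends at the current position. It is expressible by the mirror image of Lemma 3.2(5). Consider a rightmost descent from an $X$-arc to an $X$-arc. Condition (i) of Lemma 5.1 holds at its right end, and a violation of (ii) would be a right coil. So these descents form a tame class.

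In any rightmost descent from a last arc, go to the final occurrence of the current label, take one step, and repeat. There are at most as many rounds as labels, so these descents form a tame class too. The same holds for leftmost descents from first arcs. Every descent is turning, or is one of these followed by a turning descent. By Lemma 5.2, $\mathrm{Down}(P,Q)$ is therefore definable whenever $P$ and $Q$ are. Together with Lemma 3.2, this makes the definable properties closed under Marx's four untils.

Give each arc the propositions of its left end. Represent a position $x\le n$ by the leaf $(x,x+1)$, and $n+1$ by the root. The order of positions is FO-definable in the tree. So is $\chi(x,y)$, which says that some inner arc has extreme leaves representing $x$ and $y-1$. By Marx's theorem, the given formula corresponds to a definable property $P$. It is then equivalent to
$$(\mathrm{Leaf}\cap P)^\to\ \vee\ \bigcirc(\mathrm{Leaf}\cap P)^\leftarrow\ \vee\ (\neg\bigcirc\top\wedge P^\leftarrow).\qquad∎$$

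## 6 Limits of the Summary Operators

In this section $\mathrm p$, $\mathrm q$ and $\star$ are propositions outside $\Sigma$. By Section 3.2, we may write OPTL formulas with Boolean connectives, the *forward* operators $\bigcirc,\langle R\rangle,\mathcal U,\mathcal U^{\rm all}$, and their mirror images, the *backward* operators. For OPTL⁻ we do not need $\mathcal U$ or $\mathcal S$.

Each operator obeys a local expansion law. For instance, $\theta=\varphi\,\mathcal U^{\rm all}\psi$ obeys
$$\theta\equiv\psi\vee(\varphi\wedge(\bigcirc\theta\vee\langle R\rangle\theta)).$$
Let $\Phi$ be a finite set of formulas that contains the propositions and is closed under subformulas. The *type* of a position is the set of members of $\Phi$ true there. On a finite word, the types are the unique solution of the laws. Likewise, a body and any two types at its ends determine all types inside it.

**Interfaces.** The *interface* of an inner arc $(i,j)$ is the tuple of the types of $i$, $i+1$, $j-1$ and $j$. A nonempty body of the same label *fits* an interface $\sigma$ if the two end types of $\sigma$ produce its other two types.

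Replacing a body by one that fits its interface changes no type outside it. Indeed, the laws at outside positions refer to the inside only at $i+1$ and $j-1$, so the combined assignment still solves them. We use this principle throughout.

Both proofs below start with $\Phi$ consisting of the propositions. They then add the subformulas of a given formula one at a time, passing from $\Phi$ to $\Phi'=\Phi\cup\{\theta\}$. Boolean $\theta$ need no work.

**Loops.** Let $\sigma$ be a $\Phi$-interface of an arc $(i,j)$ with a $\gtrdot$-label. A *loop* is a body $W[\,]$ with a hole at a proper descendant arc such that, whenever $\xi$ fits $\sigma$, the body $W[\xi]$ fits $\sigma$ and gives its hole the interface $\sigma$.

Let $\theta$ be forward and let $\xi$ fit $\sigma$. We write $f_\xi(b)$ for the value of $\theta$ at $i+1$ when its value at $j$ is $b$. This function on $\{0,1\}$ is monotone, hence constant or the identity. Since $R(i)=R(j-1)=j$, the $\Phi'$-interface is determined by $\sigma$, the *input* $b$ and the *output* $f_\xi(b)$.

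A loop *shields* if $f_{W[\xi]}$ is the same for all $\xi$ fitting $\sigma$. This happens in each of the following cases.

- The main operator of $\theta$ is $\bigcirc$ or $\langle R\rangle$.
- $\theta=\varphi\,\mathcal U\,\psi$, and a *stop*, that is, a position satisfying $\psi\vee\neg\varphi$, occurs in $W$ before the hole.
- $\theta=\varphi\,\mathcal U^{\rm all}\psi$, and $\varphi$ fails somewhere on the route from the first position of $W$ to the left end of the hole.

The last case follows from Facts 1 and 2. Note also that, for a linear until, $f_\xi$ is the identity iff $\xi$ has no stop.

### 6.1 Matrices with a Knot

**Theorem 6.1.** *If $M$ has a knot, then the following hold on finite words.*

*(a) No OPTL formula defines the FO language "some arc has $\star$ on its skeleton and has two children with a $\mathrm p$ inside".*

*(b) No OPTL⁻ formula defines the language of $\top\,\mathcal U\,(\mathrm q\wedge\bigcirc(\neg\mathrm p\,\mathcal U\,\mathrm q))$.*

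*Proof.* Fix a candidate formula, and let $\Phi^*$ consist of its subformulas and the propositions.

**A recursive family of bodies.** Let $C$ be a knot. Take a closed path in $G_C$ visiting all of $C$, and go round it twice. Each step becomes a *state*, equipped with its source label and a closed rule witnessing the step. A child in this rule is *live* if its label is in $C$. The child used by the path is assigned the next state. Every other live child is assigned any state with its label. States of the second round carry $\star$ on their skeletons.

All states are mutually reachable, and they have two further properties.

- **(K1)** If the label of a state is not a $\lessdot$-label, its last child is live, and symmetrically.
- **(K2)** Some state with $\star$, and some state without it, has two live children.

For (K2), take a step from a label that is not a $\lessdot$-label to one that is. Its first and last children are both live.

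For a state $\alpha$, let $s_\alpha^0$ be empty. Obtain $s_\alpha^{h+1}$ from the skeleton of $\alpha$ by inserting the appropriate bodies $s^h$ in its live children. By the pigeonhole principle, there are $h\ge3$ and $\pi\ge1$ such that, for all $\alpha$, the bodies $s_\alpha^h$ and $s_\alpha^{h+\pi}$ fit the same $\Phi^*$-interfaces.

Add to the states a counter $k\in\{0,\dots,\pi-1\}$, decreased modulo $\pi$ from parent to child, and give $(\alpha,k)$ the body $s_\alpha^{h+k}$. Keep only the states reachable from a fixed one. They are mutually reachable, since repeating a cycle $\pi$ times restores the counter. Properties (K1) and (K2) persist.

A *site* is an arc tagged with a state and filled with the body of that state. To *unfold* it is to replace this body by the skeleton of the state, with sites as its live children. By the choice of $h$ and $\pi$, unfolding preserves the $\Phi^*$-interface.

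For $\Phi\subseteq\Phi^*$, the *profile* of a site is its state together with its $\Phi$-interface. It determines the profiles of the sites created by unfolding. A profile is *recurrent* if it can be reached again from every profile reachable from it. Every profile reaches a recurrent one.

Take a site with a recurrent profile $\sigma$. Unfolding one or more times and emptying a site of profile $\sigma$ gives an *unfolding loop*. By (K2) we can also obtain *forks* $V[\,,\,]$, with two holes of profile $\sigma$. Their *branching arc*, the lowest common ancestor of the holes, can be chosen with or without $\star$.

**The invariant.** For each $\Phi$ we construct a word $O$ with a current site of recurrent profile $\sigma$, whose body we call $s$. We also construct a body $t_{\rm p}$ fitting $\sigma$, and for (b) a second such body $t_{\rm q}$. Each of them has exactly one *mark*, a $\mathrm p$ or a $\mathrm q$ respectively. We write $t$ for either, and $O[\xi]$ for $O$ with $\xi$ in place of $s$.

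The word $O$ arises from a word without marks by unfolding and by *attaching*. To attach $\xi$ on the right, replace the current site by a fork with no $\star$ on the skeleton of its branching arc. Put $\xi$ in the right hole, and make the left hole the current site. Attaching on the left is symmetric. We attach only bodies that fit $\sigma$ and have at most one mark. For (b), each attachment is followed at once by one of $t_{\rm p}$ on the same side.

Initially, take a word with a site and unfold until the profile is recurrent. Obtain $t$ by marking a position of $s$ other than its first and last.

**The inductive step.** By symmetry, let $\theta$ be forward. Unfold until the current site has a $\gtrdot$-label, and wrap each $t$ in an unfolding that leads back to the old profile. We again call the current profile $\sigma$ and its body $s$.

We shall arrange, for some $E\subseteq\{0,1\}$, that:

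- each $f_t$ agrees with $f_s$ on $E$;
- the input of the current site is in $E$, and stays there under unfoldings that return to $\sigma$.

This suffices. We can then unfold until the $\Phi'$-profile is recurrent, and go on until the $\Phi$-profile is $\sigma$ again. Each $t$ fits the resulting $\Phi'$-interface.

*Case 1: some unfolding loop $W$ shields.* Replace $t$ by $W[t]$. Since $f_{W[t]}=f_{W[s]}=f_s$, we can take $E=\{0,1\}$.

*Case 2: none shields, and $\theta$ is a linear until.* This occurs only for (a), so there is a single $t$. The body $s$ has no stop, for otherwise $V[s,\,]$ would shield. Thus $f_s$ is the identity, no unfolding of $s$ has a stop, and unfolding preserves the input. If $f_t$ is the identity, take $E=\{0,1\}$. If it is a constant $c$, attach $t$ on the right. The input becomes $c$, and we take $E=\{c\}$.

*Case 3: none shields, and $\theta=\varphi\,\mathcal U^{\rm all}\psi$.* In any unfolding of $s$, consider an unfolded non-first arc $e$. Its last child is live by (K1), so further unfolding produces a site of profile $\sigma$ at or below that child. By Fact 3, the route to this site contains the rim of $e$. As the corresponding loop does not shield, $\varphi$ holds on the whole rim.

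Every skeleton position of an unfolded arc lies on such a rim. So from the right end of any site, $R$-steps lead through $\varphi$-positions to the right end of $s$. An input 1 therefore persists under unfolding and attaching.

Replace each $t$ by $W[t]$, for an unfolding loop $W$. The outermost rim satisfies $\varphi$, so now $f_t(1)=f_s(1)=1$. If all these functions map 0 to 0, take $E=\{0,1\}$.

Otherwise $f_\xi$ is constantly 1 for some $\xi$ among $s$ and the bodies $t$. Attach $\xi$ on the right. From the right end of the new site, $R$-steps through $\varphi$-positions lead to the left end of that child of the branching arc which contains $\xi$. This position is on the route from the beginning of the fork to the left end of $\xi$. That route satisfies $\varphi$, because $V[s,\,]$ does not shield. Following it and diving into $\xi$ shows that the new input is 1. Take $E=\{1\}$.

**The separating words.** Let $\Phi=\Phi^*$. The candidate has the same value on all words $O[\xi]$ with $\xi$ fitting $\sigma$.

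For (a), the only arcs of $O[t_{\rm p}]$ with a $\mathrm p$ inside two children are branching arcs of attachments, which have no $\star$ on their skeletons. So $O[t_{\rm p}]$ is outside the language. If the branching arc of $V$ has $\star$, then $O[V[t_{\rm p},t_{\rm p}]]$ is in it.

For (b), any two $\mathrm q$'s in $O[t_{\rm p}]$ are separated by a $\mathrm p$. This fails in $O[V[t_{\rm q},t_{\rm q}]]$. ∎

### 6.2 Matrices with a Coil

**Theorem 6.2.** *If $M$ has a coil, some FO language of finite words over $\Sigma\cup\{\mathrm p,\mathrm q,\star\}$ is not definable in OPTL.*

*Proof.* By symmetry, take a right coil $e,e_1,e_2$ with label $X$, in a word carrying structural labels only. Write the body of $e$ as $us_1vs_2$, where $s_h$ is the body of $e_h$. Both $u$ and $v$ are nonempty.

**Encoding forests.** Consider ordered forests whose nodes are labelled $\mathrm p$, $\mathrm q$ or $\mathrm o$ (blank). Write $\lambda(F)$ for the tree with root $\lambda$ and subforest $F$, and $\lambda$ alone for a leaf. Encode the empty forest by the empty string, and put
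$$\langle\lambda(F)\,G\rangle=u\,\langle F\rangle\,v_\lambda\,\langle G\rangle.$$
Here $v_\lambda$ is $v$ with $\star$, and $\lambda$ if it is not blank, added to its first position. That position represents the node. Encodings are $X$-bodies, and concatenation of forests is concatenation of strings. We identify a forest with its encoding, and make it a word by using it as the body of $e$.

The forest is FO-definable in this word. Its nodes are the $\star$-positions, the descendants of $y$ are the nodes inside $(L(y),y)$, and siblings appear in order.

The coil condition says that a non-first arc with $j_1$ inside it must contain $e_2$. Hence:

**(C)** The route from the first to the last position of a forest passes through all its roots.

**The language.** The *status* of a node is 1 if it has a later sibling labelled $\mathrm p$, and 0 otherwise; roots count as siblings. A forest is *$k$-positive* if statuses alternate along some path from a root of status $k$ down to a $\mathrm q$-node. Being 1-positive is expressed by an FO sentence, and we show that no OPTL formula agrees with it on all encodings.

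Let $\kappa(F)$ be 1 if $F$ has a root labelled $\mathrm p$, and 0 otherwise. We call $F$

- *null* if it is neither 0-positive nor 1-positive;
- *safe* if both $F$ and $F\,\mathrm p$ are null;
- *neutral* if it is safe and $\kappa(F)=0$.

If $F$ is safe, then $FG$ is $k$-positive iff $G$ is. Safe forests are closed under concatenation, and so are neutral ones.

A *wrapper* is a context $D(\xi)=F_1\,\mathrm o(F_2\,\xi)\,F_3$, with $F_1,F_3$ neutral and $F_2$ safe. The position $y$ of the displayed node is the right end of $\xi$. For null $G$,
$$D(\xi)\,G\text{ is }k\text{-positive}\iff k=\kappa(G)\text{ and }\xi\text{ is }(1-k)\text{-positive}.\tag{1}$$
In particular, $D(\xi)$ is neutral when $\xi$ is null.

An *outer context* $O$ is the word of a forest with a hole at the end of a list of siblings. It *expects* $k$ if $O[\xi]$ is 1-positive exactly when $\xi$ is $k$-positive. By (1), if $G$ is null and $O$ expects $\kappa(G)$, then $O[D(\,)\,G]$ expects $1-\kappa(G)$.

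**The invariant.** We call a nonempty forest $F$ a loop if $\xi\mapsto F\xi$ is one. For each $\Phi$ we construct an interface $\sigma$ and:

- a null forest $s$ with $\kappa(s)=0$ that fits $\sigma$;
- a forest $t$ that fits $\sigma$ and is $k$-positive for exactly one $k$;
- a safe loop $P$ with $\kappa(P)=1$;
- a wrapper $D$ such that $D(s)$ is a loop and the inner $s$ of $D(s)\,s$ has interface $\sigma$;
- an outer context $O$ that expects some bit and whose hole has interface $\sigma$ in $O[s]$.

From $t$ we get a forest of the opposite positivity that fits $\sigma$, namely $D(t)\,Ps$ or $D(t)\,s$. So we have both $t_0$ and $t_1$, where $t_k$ is $k$-positive only. Likewise we have outer contexts $O_0$ and $O_1$ expecting 0 and 1. No formula of $\Phi$ then separates $O_0[t_0]$, which is 1-positive, from $O_0[s]$, which is not. It remains to establish the invariant.

Initially, take
$$s=\mathrm o,\qquad t=\mathrm q\,\mathrm o,\qquad P=\mathrm p\,\mathrm o,\qquad D(\xi)=\mathrm o(\mathrm o\,\xi),\qquad O[\xi]=\mathrm o(\mathrm o\,\xi)\,\mathrm p.$$
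Every body concerned is preceded by $v_{\rm o}$, begins with $u$, ends with $v_{\rm o}$ and is followed by $v_{\rm o}$. So the interfaces agree.

In the inductive step we list only the objects that change. The new interface $\sigma'$ is always that of the hole of the new $O$, filled with the new $s$. We must check that the new $t$, $Ps$ and $D(s)\,s$ fit $\sigma'$, and that the copies of $s$ displayed in the last two have interface $\sigma'$. The conditions on positivity follow from (1).

**Forward operators.**

*Case 1: some neutral loop $N$ shields.* Put
$$s'=Ns,\qquad t'=Nt,\qquad P'=NP,\qquad D'(\xi)=N\,D(\xi).$$
All bodies concerned begin with $N$, so they have the same function $f$. In $D'(s')\,s'$, the value of $\theta$ at $y$ is a monotone function $g$ of the input, so $g\circ g=g$. Put $O'=O_0[D'(\,)\,s']$. The input $b$ of its hole is a value of $g$. Thus $g(b)=b$, as required for the inner copy of $s'$.

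*Case 2: none shields, and $\theta$ is a linear until.* The neutral loops $D(s)$, $D(Ps)$ and $D(D(t_0)\,s)$ have no stop. So neither do $s$, $Ps$, $D(s)\,s$ and $t_0$, and throughout these bodies $\theta$ equals the input. Take $t'=t_0$.

*Case 3: none shields, and $\theta=\varphi\,\mathcal U^{\rm all}\psi$.* Then $\varphi$ holds on the route through the neutral loop $N=D(s)$. By (C) this route visits $y$, and it skips the inner $s$. So, in any $D(\xi)\,G$ with $\xi$ and $G$ fitting $\sigma$:

**(2)** If $\theta$ holds at the right end or at the first position of $G$, it holds at $y$. If it holds at $y$, it holds at the first position of $D(\xi)$.

Suppose that some outer context satisfying the invariant for $\Phi$ gives its hole the input 1. Take it as $O'$, and put $s'=Ns$, $t'=Nt$ and $P'=NP$. By (2), all inputs and outputs concerned are 1.

Otherwise all such contexts give the input 0. Then $f_G(0)=0$ for every null $G$ fitting $\sigma$, or else $O_{\kappa(G)}[D(\,)\,G]$ would give the input 1 by (2). So $s$, $Ps$, $D(s)\,s$ and $D(t_0)\,s$ all fit $\sigma'$. By (2), the inner $s$ of $D(s)\,s$ has input 0. Finally, put $t'=D(t_0)\,Ps$. It fits $\sigma'$, because it arises from $D(t_0)\,s$ by replacing the final $s$ with $Ps$.

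**Backward operators.** Now the input of an arc $(i,j)$ is the value of $\theta$ at $i$, and the output is its value at $j-1$. Together with $\sigma$ and the value at $j$, they determine the $\Phi'$-interface. The value at $j$ has no effect on $\theta$ inside the arc.

For a loop $F$, let $h_F$ map the input to the value of $\theta$ at the last position of $F$. It is constant or the identity, and $h_{FG}=h_G\circ h_F$.

*Case 4: $h_Y$ is a constant $c$ for some safe loop $Y$.* Choose $Y$ neutral if possible. Let $Y'=Y$ if it is neutral, and let $Y'$ be empty otherwise. Put
$$P'=PY,\qquad t'=D(t_0)\,PYs,\qquad D'(\xi)=D(Y\xi)\,Y',\qquad O'=O_0[Y\,D'(\,)\,s].$$
The neutral loop $D'(s)$ maps $c$ to $c$: either it ends with $Y$, or every neutral loop acts as the identity. So on input $c$, each of $t'$, $P's$ and $D'(s)\,s$ ends with a copy of $s$ whose input is $c$. Moreover, $D'(s)$ has input $c$ in $O'[s]$ too. Its inner $s$ therefore has interface $\sigma'$, including the value at $y$.

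*Case 5: $h_Y$ is the identity for every safe loop $Y$.* This applies to $P$, to $D(s)$, and to $D(t_1)\,P$, which is safe by (1). Hence $h_{D(t_1)}$ is the identity as well. Put $t'=D(t_1)\,s$. Each of $t'$, $Ps$ and $D(s)\,s$ passes its input on to its final $s$.

Let $g$ map the input of $D(s)$ to the input of its inner $s$; again $g\circ g=g$. Put $O'=O_0[D(D(\,)\,Ps)\,s]$. The input $c$ of its inner wrapper is a value of $g$, so the hole has input $g(c)=c$. Thus the inner $s$ of $D(s)\,s$, on input $c$, has interface $\sigma'$. ∎

## 7 Consequences for Nested Words

OPTL contains NWTL when nested words are structured by $M^{NW}$ [2]. One might expect the same of $M_{\mathbf{call}}$, which also matches calls with returns. This is not the case.

**Corollary 7.1.** *Consider finite well-matched words of calls and returns, with three further propositions. Some NWTL formula defines a language of such words on which no OPTL formula over $M_{\mathbf{call}}$ agrees with it, even if all other words are disregarded.*

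*Proof.* In $\mathbf{c\,c\,c\,r\,r\,c\,r\,r}$, the arcs $e=(1,6)$, $e_1=(2,3)$ and $e_2=(1,2)$ form a left coil. The mirrored encoding of Theorem 6.2 is
$$\langle G\,\lambda(F)\rangle=\langle G\rangle\,\mathbf c_\lambda\,\langle F\rangle\,\mathbf{c\,r\,r},$$
placed in the context $\mathbf c\,[\,]\,\mathbf{c\,r\,r}$. All these words are well matched. The descendants of a node are the nodes between its call and the matching return. So the separating property is FO-definable on nested words. Every FO sentence on nested words is equivalent to an NWTL formula [1]. ∎

## 8 Conclusions

We have determined, for every precedence matrix, how OPTL compares on finite words with FO and with its own summary fragment. The conjecture of [2] holds exactly for the matrices without knots, and FO-completeness requires in addition the absence of coils. Consequently the linear operators never make the difference between incompleteness and completeness: whenever OPTL reaches FO, it does so without them. Both conditions can be tested in polynomial time when a matrix is chosen for a verification task.

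Three matters remain open. We have not treated $\omega$-words, where chains may stay open and the expansion laws no longer have unique solutions. Our separations use up to three propositions besides the structural labels, and we have not shown that these can be dispensed with. Finally, we have not studied how much longer a formula must become when its linear operators are removed.

## References

[1] R. Alur, M. Arenas, P. Barceló, K. Etessami, N. Immerman, L. Libkin. First-order and temporal logics for nested words. *Logical Methods in Computer Science* 4(4), 2008.

[2] M. Chiari, D. Mandrioli, M. Pradella. Temporal logic and model checking for operator precedence languages. *GandALF 2018*. arXiv:1809.03100.

[3] M. Chiari, D. Mandrioli, M. Pradella. Operator precedence temporal logic and model checking. *Theoretical Computer Science* 848, 2020.

[4] M. Chiari, D. Mandrioli, M. Pradella. A first-order complete temporal logic for structured context-free languages. *Logical Methods in Computer Science* 18(3), 2022. arXiv:2105.10740.

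[5] E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming* 8(3), 1987.

[6] R. W. Floyd. Syntactic analysis and operator precedence. *Journal of the ACM* 10(3), 1963.

[7] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.

[8] D. Mandrioli, M. Pradella. Generalizing input-driven languages: theoretical and practical benefits. *Computer Science Review* 27, 2018.

[9] M. Marx. Conditional XPath, the first order complete XPath dialect. *PODS 2004*.
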